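# HOW CONSISTENT CAN AN EFFICIENT ATTRIBUTION BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The credit that a group of features receives can change when features are merged, and the Shapley axioms leave no way to prevent this. We ask how small the change can be made, relative to the *interaction* $I(S)$ between the group $S$ and the remaining features. We prove that every game $v$ on $n$ features has a distribution over arrival orders whose expected marginal contributions give each group its worth $v(S)$ up to $O(\log^{3/2}n)\,I(S)$, for all $2^n$ groups at once. This yields an efficient, anonymous rule whose group totals obey the same bound under every regrouping. If an extra error $\eta\max|v|$ is allowed, with $0<\eta\le 1/4$ fixed, the factor drops to $O(\log n)$. This is optimal among efficient rules that give null players zero. Among such rules that are also linear, the optimal factor is $\Theta(\sqrt n)$. For an explicit list of groups and a positive tolerance, we also give a randomized polynomial-time algorithm.

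## 1 INTRODUCTION AND BACKGROUND

### 1.1 COALITION GAMES AND THE CHOICE OF PLAYERS

To explain a model with a cooperative game $(N,v)$, one must first decide what the players are: pixels or patches, tokens or sentences, signals or the teams that built them. The paper *Who are playing the games?* (Anonymous) asks for attributions that do not depend on this decision, and calls the requirement Consistency. It proves that Consistency contradicts Efficiency in the presence of the other Shapley axioms. It then asks for which individual games the two can coexist, in the hope of measuring the limits of Shapley values.

We pursue the quantitative problem behind that question. Since an efficient attribution must depend on the choice of players, how weak can the dependence be, and does the Shapley value come close to the best possible?

### 1.2 MOTIVATION

For a group $S\subset N$, define

$$\Delta_S(A)=v(A)-v(A\cap S)-v(A\setminus S),\qquad I(S)=\max_{A\subset N}|\Delta_S(A)|.$$

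The interaction $I(S)$ measures how far the game is from splitting into one game on $S$ and another on its complement. Redundancy and synergy confined to either side do not count.

Whenever $S$ is treated as one player, all its marginal contributions lie within $I(S)$ of $v(S)$. So if $I(S)$ is small, the worth of $S$ is nearly unambiguous, and one would hope that its members receive about $v(S)$ in total. The Shapley value can miss this badly.

**Example 1** (A Nearly Null Group Takes the Credit). Let $|S|=|N\setminus S|=p\ge100$ and $r=\lceil2\sqrt p\rceil$. For a coalition $A$ with $a$ members inside $S$ and $b$ outside, put

$$v(A)=\operatorname{clip}\left(\frac{\operatorname{median}(b-r,\;a,\;b+r)-r}{p-2r}\right),$$

where clip truncates to $[0,1]$. This game is monotone and $v(N)=1$. As a single player, $S$ adds at most $9/\sqrt p$ to any coalition. Yet the Shapley values of its members sum to at least $3/4$ (Proposition 1).

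One group is easy to repair: give it $v(S)$ and divide that amount among its members. But there may be exponentially many overlapping groups, with interactions of very different sizes, and a single vector of $n$ numbers has to serve them all. Our main result is that this is always possible up to logarithmic factors. The vector can even be an average of marginal contributions over arrival orders, provided the distribution of the order may depend on the game.

### 1.3 RELATED LITERATURE

#### 1.3.1 Merging players

Neutrality under the merging of two players leads to the Banzhaf value, which is not efficient (Lehrer, 1988; Haller, 1994). Further impossibility results are due to van den Brink (2012) and Knudsen & Østerdal (2012). On the positive side, Besner (2021) studies mergers of players that have no synergy. Jullum et al. (2021) prove that GroupShapley values equal sums of Shapley values when the model is additive over independent groups, and examine departures from this by simulation. In our terms their theorem concerns one partition whose blocks have $I(S)=0$.

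Shapley Residuals (Kumar et al., 2021) diagnose interactions but keep the Shapley value. Yan & Procaccia (2021) and Li et al. (2026) drop Linearity in favour of the least core or a best additive fit. Those methods optimize an error measured on a common scale for all coalitions.

#### 1.3.2 Nearly additive set functions

The closest mathematical result is the theorem of Kalton & Roberts (1983). It gives an additive $x$ with

$$|x(S)-v(S)|\le C\max_T I(T)\quad\text{for all }S.$$

Feige et al. (2020) study variants, and Ho & Kania (2026) obtain $C<18.71$. In this bound, one strong interaction anywhere in the model weakens the guarantee for every group. We replace $\max_T I(T)$ by $I(S)$, at the cost of logarithmic factors, one of which is unavoidable.

The Kalton–Roberts proof uses expanders to cut sets into pieces. The interactions of those pieces are not controlled by the interactions of the original sets, so we need a different argument.

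### 1.4 OUR CONTRIBUTIONS

1. We prove a group-by-group counterpart of the Kalton–Roberts theorem, valid for every finite game, in which $x$ is an average of marginal contribution vectors (Theorem 1).

2. We bound the least $K$ for which regrouping can be guaranteed to move the credit of each group $S$ by at most $K\,I(S)+\eta\max|v|$ (Propositions 1 and 2, Theorem 2):

| Efficient rules giving null players zero | Fixed $0<\eta\le1/4$ | $\eta=0$ |
|---|---|---|
| Linear rules | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |
| All rules | $\Theta(\log n)$ | $\Omega(\log n)$ and $O(\log^{3/2}n)$ |

3. For a given list of groups and $\eta>0$, we compute a vector with a logarithmic guarantee on those groups in expected polynomial time, together with checkable certificates (Theorem 3).

Section 2.1 states the axioms and Section 2.2 proves the lower bounds. Section 2.3 contains the main construction, from which Section 2.4 derives the upper bounds. Section 3 gives the algorithm.

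## 2 SHAPLEY VALUES AND APPROXIMATE CONSISTENCY

### 2.1 NOTATIONS

A game is a pair $G=(N,v)$ with $N$ finite, $v:2^N\to\mathbb R$ and $v(\emptyset)=0$. For games and vectors, $\|\cdot\|$ is the maximum norm. We write $\bar S=N\setminus S$ and $x(S)=\sum_{i\in S}x_i$. Logarithms are natural unless a base is shown.

For a partition $\Pi$ of $N$, the reduced game $G_\Pi$ has the blocks as its players, and a set of blocks is worth $v$ of its union. A union of blocks is also regarded as a group in $G_\Pi$. Passing to $G_\Pi$ increases neither its interaction nor the norm of the game.

For an order $\sigma$ of $N$, the marginal vector $y^\sigma$ has entries $y_i^\sigma=v(A\cup\{i\})-v(A)$, where $A$ is the set of predecessors of $i$. The convex hull of these vectors is the Weber set $W(v)$ (Weber, 1988). Their uniform average is the Shapley value $\mathrm{Sh}_G$.

A rule $\phi$ assigns a vector $\phi_G\in\mathbb R^N$ to each game. We consider five axioms.

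1. **Efficiency**: $\phi_G(N)=v(N)$.
2. **Anonymity**: relabelling the players relabels $\phi_G$.
3. **Null Player**: a player whose marginal contributions all vanish receives zero.
4. **Linearity**: for each $N$, the vector $\phi_G$ is linear in $v$.
5. **$(K,\eta)$-Consistency on $n$ features**: for every game with at most $n$ players, every partition $\Pi$, and every union $S$ of its blocks,
$$|\phi_{G_\Pi}(S)-\phi_G(S)|\le K\,I(S)+\eta\|v\|.$$

The case $K=\eta=0$ is the G-Consistency of Anonymous. That paper allows $\phi_G$ to be a general set function, but its G-Efficiency forces additivity, so nothing is lost by using vectors. Axioms 1–4 characterize the Shapley value on each fixed $N$ (Shapley, 1953).

### 2.2 LIMITS OF EFFICIENT RULES

**Proposition 1** (Linear Rules). The Shapley value is $(2\pi\sqrt n,0)$-Consistent on $n$ features. If $n\ge200$ and $0\le\eta\le1/4$, every rule satisfying Axioms 1, 3, 4 and 5 has $K\ge\sqrt{\lfloor n/2\rfloor}/18$.

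*Proof.* The games $v(\cdot\cap S)$ and $v(\cdot\setminus S)$ give $S$ the Shapley totals $v(S)$ and $0$. Let $A_t$ contain each player independently with probability $t$. The diagonal formula of Owen (1972), applied to $\Delta_S$, gives

$$\mathrm{Sh}_G(S)-v(S)=\int_0^1\frac{\mathbb E\big[\Delta_S(A_t)\,(|A_t\cap S|-t|S|)\big]}{t(1-t)}\,dt.$$

By Cauchy–Schwarz, its absolute value is at most

$$I(S)\sqrt{|S|}\int_0^1(t(1-t))^{-1/2}\,dt=\pi\sqrt{|S|}\,I(S).$$

Applying this to both $G$ and $G_\Pi$ proves the first claim.

Now take Example 1 with $p=\lfloor n/2\rfloor$, so that $r\le p/4$. We have $v=0$ when $b=0$, and $v=1$ when $b=p$. Hence $S$ is a null player of the reduced game for $\{S,\bar S\}$. Changing $a$ moves the median by at most $2r$, so $I(S)\le2r/(p-2r)\le9/\sqrt p$.

An arriving member of $\bar S$ contributes at most $1/(p-2r)$, and contributes nothing if $|a-b|<r$. Generate the order by independent uniform arrival times. Given this player's time $t$, the counts $a\sim\mathrm{Bin}(p,t)$ and $b\sim\mathrm{Bin}(p-1,t)$ are independent. Integrating over $t$ gives $\mathbb E(a-b)^2=(2p+1)/6\le p/2$. Therefore

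$$\mathrm{Sh}_G(\bar S)\le\frac p{p-2r}\cdot\frac p{2r^2}\le\frac14,\qquad \mathrm{Sh}_G(S)\ge\frac34.$$

Null Player and Axiom 5 give $\phi_G(S)\le9K/\sqrt p+\eta$, and the same holds for every relabelling of the example. Averaging $\phi$ over relabellings of $N$ produces a rule satisfying Axioms 1–4, which must be the Shapley value. Thus $3/4\le9K/\sqrt p+1/4$. □

The next bound uses the standard integrality gap for set cover (Vazirani, 2001), a finite relative of the pathological submeasures of Herer & Christensen (1975).

**Proposition 2** (Arbitrary Rules). If $n\ge7$ and $0\le\eta\le1/4$, every rule satisfying Axioms 1, 3 and 5 has $K\ge(\lfloor\log_2(n+1)\rfloor-2)/4$.

*Proof.* Let $k=\lfloor\log_2(n+1)\rfloor$ and $N=\mathbb F_2^k\setminus\{0\}$. For $a\ne0$, put $S_a=\{z:a\cdot z=1\}$. Let $\operatorname{cov}(A)$ be the least number of these sets needed to cover $A$. A family covers $N$ exactly when its vectors $a$ span $\mathbb F_2^k$, so $\operatorname{cov}(N)=k$. Define

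$$v(A)=\operatorname{clip}\left(\frac{\operatorname{cov}(A)-1}{k-2}\right).$$

This game vanishes on subsets of $S_a$. Removing $S_a$ from a set lowers its cover number by at most one. Hence $I(S_a)\le1/(k-2)$ and $v(\bar S_a)=v(N)=1$.

It follows that $S_a$ is null in the reduced game for $\{S_a,\bar S_a\}$, and so $\phi_G(S_a)\le K/(k-2)+\eta$. Each player lies in $2^{k-1}$ of the $2^k-1$ sets. Averaging over $a$ and using Efficiency gives $1/2<K/(k-2)+1/4$. □

### 2.3 ARRIVAL ORDERS ADAPTED TO A FAMILY OF GROUPS

By duality, it will suffice to control one signed combination of the errors $x(S)-v(S)$ at a time. We will do so with a random walk $f_t\in\mathbb R^N$, sorting the players by its coordinates. Each step raises or lowers a whole group, and incurs an error of order $I(S)\|f_t\|$. To keep the walk small, we erase its past in stages, using finer and finer partitions. Lemma 1 bounds the cost of an erasure, and Lemma 2 supplies the partitions.

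Throughout this section, $|N|=n\ge2$, and we fix a family $\mathcal S$ of $m$ groups and numbers $c_S\ge0$. We say that $v$ *passes* a distribution $\mu$ on $2^N$ if

$$\mathbb E_\mu|\Delta_S|\le c_S\quad\text{for all }S\in\mathcal S.$$

When $c_S=I(S)$, every distribution is passed. Other choices are needed only in Section 3.

The extension of Lovász (1983) assigns to a game $u$ the continuous function

$$\hat u(f)=\int_{-M}^Mu(\{i:f_i>s\})\,ds-Mu(N),\qquad M\ge\|f\|.$$

It does not depend on $M$ and is linear in $u$. We use two further properties.

- **(L1)** If $\sigma$ sorts $f$ in nonincreasing order, then $\hat v(f)=\langle y^\sigma,f\rangle$.
- **(L2)** If $u(A)$ depends only on $A\cap B$, and $g$ takes the constant value $g_B$ on $B$, then $\hat u(f+g)=\hat u(f)+g_Bu(B)$.

The first is summation by parts. The second follows by replacing $g$ with the constant vector $g_B$.

For a pair $(f,f')$ of bounded random vectors, put $M=1+\max(\|f\|,\|f'\|)$. The *level laws* of the pair are the probability distribution

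$$\mu(A)=\frac1{2\mathbb EM}\,\mathbb E\int_{-M}^M\mathbf 1\big[\{i:f_i>s\}=A\big]\,ds$$

and the distribution $\mu'$ defined in the same way from $f'$. Every game $u$ satisfies

$$\mathbb E\hat u(f')-\mathbb E\hat u(f)=2\,\mathbb EM\cdot(\mathbb E_{\mu'}u-\mathbb E_\mu u).\tag{1}$$

Finally, $\mu^\Pi$ denotes the law under which the pieces $A\cap B$, for $B\in\Pi$, are independent, each distributed as under $\mu$. This is the recombination operation of population genetics (see Rabani et al., 1998). Its use below is akin to the bound of Razborov (1992) on submodular complexity measures.

**Lemma 1** (Cost of Erasing). Let $\Pi_0=\{N\}$. For $j=1,\dots,r$, obtain $\Pi_j$ by cutting every block of $\Pi_{j-1}$ along $S_j\in\mathcal S$. Let $f,g$ be bounded random vectors, possibly dependent, such that $\mathbb Eg=0$ and $g$ is constant on each block of $\Pi_r$. Let $M,\mu,\mu'$ belong to the pair $(f,f+g)$. If $v$ passes $\mu^{\Pi_j}$ and $(\mu')^{\Pi_j}$ for $0\le j\le r$, then

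$$|\mathbb E\hat v(f+g)-\mathbb E\hat v(f)|\le8\,\mathbb EM\sum_{j=1}^r c_{S_j}.$$

*Proof.* Let $B\in\Pi_r$, and let $u$ be any game depending only on $A\cap B$. By (L2), (1) and $\mathbb Eg=0$, we have $\mathbb E_\mu u=\mathbb E_{\mu'}u$. So $A\cap B$ has the same law under $\mu$ and $\mu'$, and hence $\mu^{\Pi_r}=(\mu')^{\Pi_r}$.

The distributions $\mu^{\Pi_{j-1}}$ and $\mu^{\Pi_j}$ give the same law to $A\cap S_j$, and also the same law to $A\setminus S_j$. They therefore give the same expectation to $v-\Delta_{S_j}$, so their expectations of $v$ differ by at most $2c_{S_j}$.

Summing over $j$, for both $\mu$ and $\mu'$, gives $|\mathbb E_\mu v-\mathbb E_{\mu'}v|\le4\sum_jc_{S_j}$. Now apply (1). □

The cost grows with the number of cuts, although there may be $2^r$ blocks.

Fix a probability vector $(w_S)_{S\in\mathcal S}$ and an integer $J\ge1$, and set

$$c=\sum_Sw_Sc_S,\qquad \ell=\lceil\log(2n)\rceil,\qquad t_k=2^k\ell,\qquad D=\min\{J,\lceil\log_2(16m)\rceil\}.$$

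Given a sequence of groups from $\mathcal S$, let $\Pi_s$ be the partition generated by its first $s$ terms. Let $P_s$ be the operator that averages a vector over each block of $\Pi_s$. Let $\delta(s)$ be the sum of $c_S$ over the distinct groups among the first $s$ terms, and put

$$a_s(i)=\sum_Sw_S\,\big|\mathbf 1_S(i)-(P_s\mathbf 1_S)(i)\big|.$$

Part (a) below telescopes the logarithm of a block size, in the spirit of Fakcharoenphol et al. (2004).

**Lemma 2** (Good Partitions). If the terms are drawn independently from $w$, then with probability at least $1/4$ both of the following hold:

$$\text{(a)}\ \ \sum_{s<t_J}a_s(i)\le2\ell\ \text{ for every }i,\qquad\qquad\text{(b)}\ \ \sum_{k=0}^{J-1}\frac{\delta(t_{k+1})}{t_k}\le8Dc.$$

*Proof.* Let $Z_s$ be the size of the block of $i$ in $\Pi_s$. A cut along $S$ separates from $i$ exactly the fraction $|\mathbf 1_S(i)-(P_s\mathbf 1_S)(i)|$ of this block. So, given the first $s$ draws, $Z_{s+1}$ has mean $(1-a_s(i))Z_s$.

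Since $(1-a)e^a\le1$, the process $Z_s\exp(\sum_{j<s}a_j(i))$ is a supermartingale starting at $n$. As $Z_s\ge1$, we get $\mathbb E\exp(\sum_{s<t_J}a_s(i))\le n$. By Markov's inequality and a union bound, (a) fails with probability at most $n^2e^{-2\ell}\le1/4$.

For (b), ignore groups with $w_S=0$. Let $\tau_S$ be the first time $S$ is drawn, so that $\Pr(\tau_S\le t)\le tw_S$. The event $\mathcal E$ that $\tau_S>1/(4mw_S)$ for all $S$ fails with probability at most $1/4$. The expectation of $\mathbf 1_{\mathcal E}$ times the left side of (b) equals

$$\sum_Sc_S\sum_{k=0}^{J-1}\frac{\Pr(\mathcal E,\ \tau_S\le2t_k)}{t_k}.$$

Each inner term is at most $\min(2w_S,1/t_k)$, so the inner sum is at most $2Jw_S$. We can also bound it in three ranges:

- Terms with $t_kw_S\le1/(8m)$ vanish, by the definition of $\mathcal E$.
- At most $\lceil\log_2(8m)\rceil$ terms have $1/(8m)<t_kw_S\le1$.
- Terms with $t_kw_S>1$ sum to at most $2w_S$.

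Thus the inner sum is at most $2Dw_S$, and the expectation is at most $2Dc$. By Markov's inequality, the probability that $\mathcal E$ holds and (b) fails is at most $1/4$. Adding the three failure probabilities finishes the proof. □

**Proposition 3** (One Signed Combination). Let $\lambda\in\mathbb R^{\mathcal S}$ satisfy $\sum_S|\lambda_S|=1$. There are a random order $\sigma$ and a finite family $\mathcal T$ of distributions on $2^N$, depending only on $N,\mathcal S,\lambda,(c_S)$ and $J$, with the following property. If $v$ passes every member of $\mathcal T$, then $x=\mathbb Ey^\sigma$ satisfies

$$\Big|\sum_S\lambda_S\big(x(S)-v(S)\big)\Big|\le680\,\ell\sqrt D\sum_S|\lambda_S|c_S+40\cdot2^{-J}\|v\|.\tag{2}$$

The size of $\mathcal T$, and the expected time to construct and sample $\sigma$ and the members of $\mathcal T$, are polynomial in $n,m,2^J$.

*Proof.* Take $w_S=|\lambda_S|$, and fix a sequence satisfying (a) and (b). Define

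$$Q_{-1}=0,\qquad Q_k=\frac1{t_k}\sum_{t_k\le s<t_{k+1}}P_s\quad(0\le k<J),\qquad Q_J=\mathrm{Id}.$$

*The walk.* Let $T=Dt_J$. Draw fresh independent groups $S_1,\dots,S_T$ from $w$, and put

$$\xi_t=\operatorname{sgn}(\lambda_{S_t})\mathbf 1_{S_t},\qquad\rho=\mathbb E\xi_t=\sum_S\lambda_S\mathbf 1_S,\qquad X_t=\sum_{s=1}^t(\xi_s-\rho).$$

Let $[t]_k$ be the largest multiple of $Dt_k$ not exceeding $t$. Define

$$f_t=X_t-\sum_{k=0}^J(Q_k-Q_{k-1})X_{[t]_k}.\tag{3}$$

Then $f_0=f_T=0$.

*The walk stays small.* Summation by parts turns (3) into

$$f_t=(X_t-X_{[t]_0})+\sum_{k=0}^{J-1}(\mathrm{Id}-Q_k)\big(X_{[t]_k}-X_{[t]_{k+1}}\big).$$

The time intervals appearing here are disjoint. The first has length at most $D\ell$, and the one indexed by $k$ has length at most $Dt_k$.

So $f_t(i)$ is a sum of independent variables $Y_s-\mathbb EY_s$, where $Y_s$ is the $i$th coordinate of $\xi_s$ or of some $(\mathrm{Id}-Q_k)\xi_s$. We have $|Y_s|\le1$, and by (a),

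$$\sum_s\mathbb EY_s^2\le\sum_s\mathbb E|Y_s|\le D\ell+\sum_{k<J}Dt_k\cdot\frac1{t_k}\sum_{t_k\le j<t_{k+1}}a_j(i)\le3D\ell.$$

The inequality $e^z\le1+z+z^2$ for $|z|\le1$ now gives $\mathbb E\exp(\pm f_t(i)/\sqrt D)\le e^{3\ell}$. Summing over coordinates and signs, and using Jensen's inequality, we obtain

$$\mathbb E\|f_t\|\le\sqrt D\,(\log(2n)+3\ell)\le4\ell\sqrt D.$$

Split each step into three moves:

$$f_{t-1}\ \longrightarrow\ f_{t-1}+\xi_t\ \longrightarrow\ h_t:=f_{t-1}+\xi_t-\rho\ \longrightarrow\ f_t.$$

Every pair to which we apply (1) below has $M\le3+\|f_{t-1}\|+\|f_t\|$. Since $\ell\ge2$, this gives $\mathbb EM\le R:=10\ell\sqrt D$.

*First move.* Write $v=v(\cdot\cap S)+v(\cdot\setminus S)+\Delta_S$. By (L2),

$$\hat v(f\pm\mathbf 1_S)-\hat v(f)=\pm v(S)+\hat\Delta_S(f\pm\mathbf 1_S)-\hat\Delta_S(f).$$

For all $t$ and $S$, put the level laws of $(f_{t-1},\,f_{t-1}+\operatorname{sgn}(\lambda_S)\mathbf 1_S)$ in $\mathcal T$. By (1), the expected difference of the two $\hat\Delta_S$ terms is at most $4Rc_S$ in absolute value. Since $S_t$ is independent of $f_{t-1}$, the first moves change $\hat v$ by an expected total within $4RcT$ of $T\sum_S\lambda_Sv(S)$.

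*Second move.* For $\theta\in[0,1]$, let $\sigma(t,\theta)$ sort $f_{t-1}+\xi_t-\theta\rho$ in nonincreasing order, breaking ties in a fixed way. This order changes only finitely often with $\theta$. By (L1), the move changes $\hat v$ by

$$-\int_0^1\langle y^{\sigma(t,\theta)},\rho\rangle\,d\theta.$$

Define $\sigma=\sigma(t,\theta)$, with $t\in\{1,\dots,T\}$ and $\theta\in[0,1]$ uniform and independent of each other and of the walk. The second moves then contribute an expected total of exactly $-T\langle x,\rho\rangle=-T\sum_S\lambda_Sx(S)$.

*Third move.* This move is trivial unless $Dt_0$ divides $t$. In that case, let $k\le J$ be maximal such that $Dt_k$ divides $t$. By (3),

$$f_t-h_t=-\sum_{j=0}^k(Q_j-Q_{j-1})(X_t-X_{t-Dt_j}).$$

This vector has mean zero. If $k<J$, it is also constant on the blocks of $\Pi_{t_{k+1}}$. Apply Lemma 1 to the distinct groups generating that partition, and put the distributions it requires in $\mathcal T$. The expected change is at most $8R\,\delta(t_{k+1})$ in absolute value.

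Each $k$ occurs at most $T/(Dt_k)$ times, so by (b) the moves with $k<J$ contribute at most $64RcT$ in total. The case $k=J$ occurs only at $t=T$, where (1) gives the bound $4R\|v\|$.

*Summing the moves.* All the changes add up to $\hat v(f_T)-\hat v(f_0)=0$. Dividing by $T$ gives

$$\Big|\sum_S\lambda_S(x(S)-v(S))\Big|\le68Rc+\frac{4R}T\|v\|.$$

Since $T=D2^J\ell$, this implies (2).

*Running time.* Conditions (a) and (b) involve only $t_J$ draws, can be checked directly, and hold after at most four attempts on average. The family $\mathcal T$ has $O(mT)$ members, and $1\le M\le M_0:=2T+3$ always.

To sample a level law, simulate the walk, draw $s$ uniformly from $[-M_0,M_0]$, and output the level set if $|s|\le M$. Otherwise start again. Each attempt succeeds with probability at least $1/M_0$. To sample $\mu^\Pi$, use one independent sample of $\mu$ for each block. □

### 2.4 EFFICIENCY WITH APPROXIMATE CONSISTENCY

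For $n\ge2$ and $0\le\eta\le1/4$, write

$$\kappa(n,\eta)=C\log n\,\sqrt{\log\min(n,1/\eta)},$$

where $1/0=\infty$ and $C$ is a sufficiently large absolute constant.

**Theorem 1.** For every game on $n\ge2$ players and every $0\le\eta\le1/4$, there is $x\in W(v)$ such that

$$|x(S)-v(S)|\le\kappa(n,\eta)\,I(S)+\eta\|v\|\qquad\text{for all }S\subset N.\tag{4}$$

*Proof.* Denote the right side by $b_S$. The convex sets $\{x\in W(v):|x(S)-v(S)|\le b_S\}$ lie in the hyperplane $x(N)=v(N)$, which has dimension $n-1$. Suppose they have no common point. By Helly's theorem, the same is true for some family $\mathcal S$ of $m\le n$ groups.

The compact convex set $\{(x(S)-v(S))_{S\in\mathcal S}:x\in W(v)\}$ is then disjoint from the box $\prod_{S\in\mathcal S}[-b_S,b_S]$. Strict separation gives $\gamma>0$ and $\lambda$ with $\sum_S|\lambda_S|=1$ such that

$$\sum_S\lambda_S(x(S)-v(S))\ge\sum_S|\lambda_S|b_S+\gamma\qquad\text{for all }x\in W(v).$$

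Apply Proposition 3 with $c_S=I(S)$. If $\eta>0$, take $J=\lceil\log_2(40/\eta)\rceil$. If $\eta=0$, take $J$ so large that $40\cdot2^{-J}\|v\|<\gamma$. In both cases $D=O(\log\min(n,1/\eta))$, so $680\,\ell\sqrt D\le\kappa(n,\eta)$. Then (2) contradicts the last display. □

**Corollary 1** (One Vector for All GroupShapley Values). For every partition $\Pi$ and every block $S\in\Pi$, this same vector satisfies

$$|x(S)-\mathrm{Sh}_{G_\Pi}(S)|\le(\kappa(n,\eta)+1)\,I(S)+\eta\|v\|.$$

*Proof.* The marginal contribution of $S$ to a coalition $A\subset\bar S$ is $v(S)+\Delta_S(A\cup S)$. Hence $|\mathrm{Sh}_{G_\Pi}(S)-v(S)|\le I(S)$. □

**Theorem 2.** For each $0\le\eta\le1/4$, there is a rule $\Phi$ that satisfies Efficiency, Anonymity and Null Player, is nonnegative on monotone games, and is $(2\kappa(n,\eta/2),\eta)$-Consistent on $n$ features for every $n\ge2$.

Consequently, for fixed $0<\eta\le1/4$, the least $K$ compatible with Axioms 1, 3 and 5 is $\Theta(\log n)$. If Linearity is added, it is $\Theta(\sqrt n)$. Both statements hold with or without Anonymity.

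*Proof.* Given $G$, consider the pairs $(x,K)\in W(v)\times[0,\infty)$ with

$$|x(S)-v(S)|\le K\,I(S)+\tfrac\eta2\|v\|\quad\text{for all }S.$$

Minimize $K$, and let $\Phi_G$ be the minimizing $x$ of least Euclidean norm. By Theorem 1, the minimum is at most $\kappa(|N|,\eta/2)$ when $|N|\ge2$. It is zero when $|N|=1$.

The minimizers form a nonempty compact convex set, so $\Phi_G$ is unique, and Anonymity follows. Efficiency, Null Player and nonnegativity on monotone games hold for every point of $W(v)$.

If $|N|\le n$, then both $\Phi_G(S)$ and $\Phi_{G_\Pi}(S)$ are within $\kappa(n,\eta/2)I(S)+\eta\|v\|/2$ of $v(S)$. This proves Consistency. The remaining claims follow from Propositions 1 and 2. □

At zero tolerance our bounds differ by a factor $\sqrt{\log n}$, and we have not closed this gap.

**Question 1.** Does Theorem 1 hold for $\eta=0$ with the factor $O(\log n)$?

**Remark 1** (Linearity Axiom). Dropping Linearity does not restore exact Consistency, by Proposition 2. Its effect appears in the quantitative problem. For games with $\|v\|\le1$, a nonlinear rule keeps the credit of every group stable to within $1/4$ as long as its interaction is below a constant multiple of $1/\log n$. Linear rules satisfying Axioms 1 and 3 already fail at interactions of order $1/\sqrt n$. Both lower bounds use only monotone games with values in $[0,1]$.

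**Remark 2** (Scope). Enlarging $S$ by exact copies of its members changes neither $v(S)$ nor $I(S)$, so it affects (4) only through $n$. On the other hand, (4) says little about groups that interact strongly with the rest, such as the workers in the owner–worker game of Anonymous. Our constants are large and unoptimized, so the proved advantage over the Shapley value is asymptotic.

## 3 COMPUTING THE ATTRIBUTION

The program defining $\Phi$ has exponential size, and even a single $I(S)$ is a maximum over exponentially many coalitions. Often, however, the candidate groups form an explicit list, such as all spans of a text or all rectangles of an image. In that case we can avoid computing $I(S)$. We start from an underestimate and raise it only when a sample reveals a larger interaction.

Given $0<\eta\le1/4$, set

$$J=\lceil\log_2(160/\eta)\rceil,\qquad K=680\,\ell\sqrt J,\qquad\varepsilon=\eta/(8K).$$

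The number of rounds $r_*$ and the sample size $q$ are chosen in the proof below.

---

**Algorithm 1** Attribution for a list of groups

**Input:** An oracle for $v$ with $\|v\|\le1$, a list $\mathcal S$ of $m$ groups, and $\eta$.

**Output:** A vector $x\in W(v)$ and coalitions $(A_S)_{S\in\mathcal S}$.

1. Set $A_S=\emptyset$ for all $S$.
2. Set $c_S=|\Delta_S(A_S)|+2\varepsilon$ for all $S$, and $\lambda^1=0$.
3. For $r=1,\dots,r_*$:
   - Construct $\sigma$ and $\mathcal T$ from Proposition 3 for $\lambda^r/\|\lambda^r\|_1$. If $\lambda^r=0$, use any order and $\mathcal T=\emptyset$.
   - Draw $q$ coalitions from each member of $\mathcal T$. If some sample $A$ and some $S$ have $|\Delta_S(A)|>|\Delta_S(A_S)|+\varepsilon$, set $A_S=A$ and return to step 2.
   - Let $x^r$ be the average of $q$ independent samples of $y^\sigma$.
   - Obtain $\lambda^{r+1}$ by one projected supergradient step, in the unit $\ell_1$ ball, for
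   $$F_r(\lambda)=\sum_S\lambda_S(x^r(S)-v(S))-K\sum_S|\lambda_S|c_S.$$
4. Let $x$ be the average of the $x^r$. Output $x$ and $(A_S)$ if (5) below holds. Otherwise return to step 1.

---

**Theorem 3.** Let $n\ge2$, $\|v\|\le1$ and $0<\eta\le1/4$. With suitable $r_*$ and $q$, Algorithm 1 uses an expected number of oracle calls and arithmetic operations polynomial in $n,m,1/\eta$. Its output satisfies

$$|x(S)-v(S)|\le K\,|\Delta_S(A_S)|+\eta\qquad\text{for all }S\in\mathcal S,\tag{5}$$

where $K=O(\log n\sqrt{\log(1/\eta)})$. In particular, each error is at most $K\,I(S)+\eta$.

*Proof.* It suffices to show that one run from step 1 takes expected polynomial time and achieves (5) with probability at least $1/2$.

Since $|\Delta_S|\le3$, a run returns to step 2 at most $3m/\varepsilon$ times. The functions $F_r$ are concave, with Euclidean Lipschitz constant at most $L=\sqrt m\,(2n+1+4K)$.

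We use the following result of Zinkevich (2003). On a convex set of diameter at most 2, online projected supergradient ascent with a suitable step size has average regret $O(L/\sqrt{r_*})$ against any sequence of $L$-Lipschitz concave functions. Choose $r_*=O(L^2/\eta^2)$ so that this is at most $\eta/4$. A run then has polynomially many rounds, each of expected polynomial cost for polynomial $q$.

Suppose $v$ fails to pass some $\mu\in\mathcal T$, so that $\mathbb E_\mu|\Delta_S|>|\Delta_S(A_S)|+2\varepsilon$ for some $S$. Then each sample from $\mu$ triggers a return to step 2 with probability at least $\varepsilon/3$. Also $|y^\sigma(S)|\le2n$, so Hoeffding's inequality applies to $x^r(S)$. By a union bound, a polynomial $q$ ensures that, with probability at least $1/2$, every completed round has both of these properties:

- $v$ passes every member of $\mathcal T$;
- $|x^r(S)-\mathbb Ey^\sigma(S)|\le\eta/4$ for all $S\in\mathcal S$.

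On this event, (2) and $D\le J$ give $F_r(\lambda^r)\le\eta/2$ in every completed round. For the final $r_*$ rounds, the regret bound then yields

$$\frac1{r_*}\sum_rF_r(\lambda)\le\frac{3\eta}4\qquad\text{whenever }\|\lambda\|_1\le1.$$

Take $\lambda$ to be plus or minus a coordinate vector. This gives $|x(S)-v(S)|\le Kc_S+3\eta/4$, which is (5). □

The coalition $A_S$ serves as a certificate. If the credit of a listed group differs from its worth by more than $\eta$, then $A_S$ exhibits an interaction large enough to account for the excess, up to the factor $K$. Four evaluations of $v$ suffice to check this.

## 4 CONCLUSION

An efficient attribution that gives null players zero cannot be independent of the choice of players. We have shown that the dependence can nevertheless be bounded, for every group at once, by $O(\log^{3/2}n)$ times that group's own interaction with the rest. At any fixed tolerance $0<\eta\le1/4$, the optimal factor is $\Theta(\log n)$, against $\Theta(\sqrt n)$ for linear rules. The improved rule still averages marginal contributions over arrival orders, with a distribution adapted to the game. The exact order at zero tolerance remains open.

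## 5 ETHICS STATEMENT

This work is theoretical and involves no data or human participants.

## REFERENCES

Anonymous. Who are playing the games? Manuscript under double-blind review.

Manfred Besner. Disjointly and jointly productive players and the Shapley value. MPRA Paper 108653, 2021.

Jittat Fakcharoenphol, Satish Rao, and Kunal Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69, 2004.

Uriel Feige, Michal Feldman, and Inbal Talgam-Cohen. Approximate modularity revisited. *SIAM Journal on Computing*, 49(1):67–97, 2020.

Hans Haller. Collusion properties of values. *International Journal of Game Theory*, 23, 1994.

Wojciech Herer and Jens Peter Reus Christensen. On the existence of pathological submeasures and the construction of exotic topological groups. *Mathematische Annalen*, 213, 1975.

Boon Suan Ho and Tomasz Kania. A new bound for the Kalton–Roberts constant. *arXiv:2606.06807*, 2026.

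Martin Jullum, Annabelle Redelmeier, and Kjersti Aas. groupShapley: Efficient prediction explanation with Shapley values for feature groups. *arXiv:2106.12228*, 2021.

Nigel J. Kalton and James W. Roberts. Uniformly exhaustive submeasures and nearly additive set functions. *Transactions of the American Mathematical Society*, 278(2):803–816, 1983.

Peter Holch Knudsen and Lars Peter Østerdal. Merging and splitting in cooperative games: some (im)possibility results. *International Journal of Game Theory*, 41, 2012.

I. Elizabeth Kumar, Carlos Scheidegger, Suresh Venkatasubramanian, and Sorelle Friedler. Shapley residuals: Quantifying the limits of the Shapley value for explanations. In *Advances in Neural Information Processing Systems*, 2021.

Ehud Lehrer. An axiomatization of the Banzhaf value. *International Journal of Game Theory*, 17, 1988.

Weida Li, Zhuanghua Liu, Yaoliang Yu, and Bryan Kian Hsiang Low. Nonlinear axiomatic attribution for cooperative games. *arXiv:2607.09869*, 2026.

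László Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

Guillermo Owen. Multilinear extensions of games. *Management Science*, 18(5):64–79, 1972.

Yuval Rabani, Yuri Rabinovich, and Alistair Sinclair. A computational view of population genetics. *Random Structures & Algorithms*, 12, 1998.

Alexander A. Razborov. On submodular complexity measures. In *Boolean Function Complexity*. Cambridge University Press, 1992.

Lloyd S. Shapley. A value for n-person games. In *Contributions to the Theory of Games II*. Princeton University Press, 1953.

René van den Brink. Efficiency and collusion neutrality in cooperative games and networks. *Games and Economic Behavior*, 76, 2012.

Vijay V. Vazirani. *Approximation Algorithms*. Springer, 2001.

Robert J. Weber. Probabilistic values for games. In *The Shapley Value*. Cambridge University Press, 1988.

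Tom Yan and Ariel D. Procaccia. If you like Shapley then you'll love the core. In *AAAI Conference on Artificial Intelligence*, 2021.

Martin Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, 2003.
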